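\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ms}{\mathbb R^{N\times N}_s}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H^{N-1}}
\newcommand{\e}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sc Cohesive laws for an optimal design problem in $BD(\Omega)$ with a frictional phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
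\maketitle

\begin{abstract}
Barroso, Matias and Zappale relaxed a two-phase energy of linear growth in the symmetrised gradient, with a perimeter term, and expressed its surface density by a cell formula. We remove the upper growth condition on one phase, for convex and positively one-homogeneous densities. If this phase obeys a yield criterion of Mohr type with bounded tensile strength, we evaluate the cell formula for every jump through a scalar differential equation, up to a factor independent of the shape of the criterion. For a Mohr--Coulomb material with friction angle $\varphi$, the cost of a small slip or closure of size $t$ is of order $t^\gamma$, where $\gamma=(1-\sin\varphi)/(1+\sin\varphi)$. For these materials we also show that the representation formula remains a lower bound on $BD$ and is exact on $SBD$.
\end{abstract}

\section{Introduction}

A design made of two materials in a bounded open set $\Omega\subset\R^N$, $N\ge2$, is described by a function $\chi:\Omega\to\{0,1\}$. Fine oscillations of $\chi$ can be prevented by charging for the interface, as in \cite{ABu}. In small strain plasticity this leads to the energy
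\begin{equation}\label{F}
F(\chi,u;\Omega):=\int_\Omega f(\chi,\E u)\,dx+|D\chi|(\Omega),\qquad f(i,\xi):=W_i(\xi),\quad i=0,1,
\end{equation}
where $\E u$ is the symmetrised gradient of the displacement, and to its relaxation
\[
\F(\chi,u;\Omega):=\inf\Big\{\liminf_{n\to\infty}F(\chi_n,u_n;\Omega):\ \chi_n\in BV(\Omega;\{0,1\}),\ u_n\in LD(\Omega),\ (\chi_n,u_n)\to(\chi,u)\text{ in }L^1\Big\}.
\]

Barroso, Matias \& Zappale \cite{BMZ} represented $\F$ as the sum of a bulk, a Cantor and a surface term, for continuous densities satisfying
\begin{equation}\label{lin}
\alpha|\xi|\le W_i(\xi)\le\beta(1+|\xi|).
\end{equation}
The $BV$ case had been treated by Carita \& Zappale \cite{CZ}; see \cite{BZ} for phases with non-standard superlinear growth. For convex and positively one-homogeneous densities, the surface density in \cite[(1.11)]{BMZ} is a cell formula, which we write as
\begin{equation}\label{K}
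K(a,b,z,\nu):=\inf F(\chi,u;Q_\nu).
\end{equation}
Here $a,b\in\{0,1\}$, $z\in\R^N$ and $\nu\in S^{N-1}$. The infimum runs over the open unit cubes $Q_\nu$ centred at $0$ with two faces orthogonal to $\nu$, and over the \emph{admissible pairs} $(\chi,u)\in BV_{\rm loc}(\R^N;\{0,1\})\times LD_{\rm loc}(\R^N)$. These are $1$-periodic along the edges of $Q_\nu$ orthogonal to $\nu$, satisfy $|D\chi|(\partial Q_\nu)=0$, and equal $(a,z)$ for $y\cdot\nu>\frac12$ and $(b,0)$ for $y\cdot\nu<-\frac12$.

This leaves open the size of $K$ and the role of the upper bound in \eqref{lin}. Both matter for materials with internal friction, such as soil, rock and concrete. Their strength grows with the pressure, so that the upper bound either fails or holds only with a very large constant. Our aim is to answer both questions for such materials.

We consider rigid--plastic phases. Thus $W_i(\xi)=\sup\{\sigma:\xi\ ;\ \sigma\in\Y_i\}$ for closed convex yield sets $\Y_i\subset\Ms$, and we assume throughout that
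\begin{equation}\label{H}
\alpha|\xi|\le W_0(\xi)\le+\infty,\qquad \alpha|\xi|\le W_1(\xi)\le\beta|\xi|,
\end{equation}
with $0<\alpha\le\beta$. If $(a,b)\ne(0,0)$, then $K$ is comparable to $|a-b|+|z|$ (Proposition~\ref{elem}). The quantity to be found is therefore the cost of a jump inside phase $0$,
\[
K_0(z,\nu):=K(0,0,z,\nu).
\]

We say that phase $0$ is of \emph{Mohr type} if, in terms of the extreme eigenvalues of the stress,
\begin{equation}\label{Mohr}
\Y_0=\{\sigma:\ \lmax(\sigma)\le\Phi(\lmin(\sigma))\},\qquad \Phi(-\alpha)\ge\alpha,\quad \Phi\le\beta,
\end{equation}
where $\Phi:\R\to\R$ is concave, non-decreasing and non-constant. The last inequality bounds the strength in tension only. The uniaxial compressive strength is the number $\sigma_c>\alpha$ with $\Phi(-\sigma_c)=0$. We define $h:(0,+\infty)\to(0,1]$ by
\begin{equation}\label{ode}
h'(t)=-\Phi\Big(-\frac{h(t)}t\Big)\ \text{ for }0<t\le\frac1{\sigma_c},\qquad h(t)=1\ \text{ for }t\ge\frac1{\sigma_c}.
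\end{equation}

\begin{theorem}\label{main}
Assume \eqref{H} and \eqref{Mohr}, and set, for $z\neq0$ and $\nu\in S^{N-1}$,
\[
S(z,\nu):=\sup\big\{\sigma z\cdot\nu:\ \sigma\in\Y_0,\ |\sigma z|\le h(|z|)\big\}.
\]
There is a constant $C=C(N,\alpha,\beta)$, independent of $\Phi$, $z$ and $\nu$, such that
\[
\frac1C\big(|z|+S(z,\nu)\big)\le K_0(z,\nu)\le C\big(|z|+S(z,\nu)\big).
\]
In particular, $K_0(-t\nu,\nu)$ is comparable to $t+h(t)$.
\end{theorem}

The upper bound uses Lipschitz displacements, so the theorem also holds when \eqref{K} is restricted to $W^{1,1}$ fields, as in \cite{BMZ}. We write $\asymp$ for equality up to constant factors. The following consequences are derived in Subsection~\ref{examples}.
\begin{itemize}
\item[i)] For the Mohr--Coulomb criterion with friction angle $\varphi\in(0,\frac\pi2)$,
\begin{equation}\label{MC}
K_0(z,\nu)\asymp|z|+|z|^{\gamma}\Big(\sin\varphi-\frac{z\cdot\nu}{|z|}\Big)^+,\qquad\gamma=\frac{1-\sin\varphi}{1+\sin\varphi}.
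\end{equation}
The exponent is Rankine's coefficient of active earth pressure, and it takes every value in $(0,1)$.
\item[ii)] Suppose that the shear strength grows like the power $a\in(0,1)$ of the pressure, as in the Hoek--Brown criterion ($a=\frac12$). Then the cost of a small closure $t$ is of order $t|\log t|^{1/(1-a)}$, and that of a small slip $t$ is of order $t|\log t|^{a/(1-a)}$.
\item[iii)] If the Mohr--Coulomb criterion is capped at a large pressure $M$, the hypotheses of \cite{BMZ} hold and $K_0(-t\nu,\nu)\asymp\min\{Mt,t^\gamma\}$ for $t\le1$, uniformly in $M$. Profiles depending only on $y\cdot\nu$ then overestimate \eqref{K} by a factor of at least $M^\gamma/C$ at $t=1/M$.
\end{itemize}

Under \eqref{H}, a linear bound $K_0\le C|z|$ holds only if $W_0$ has linear growth (Remark~\ref{slope}). Nevertheless, $K$ remains the relaxed surface density. For $\chi\in BV(\Omega;\{0,1\})$ and $u\in BD(\Omega)$ let
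\begin{align}\label{G}
\G(\chi,u;\Omega):={}&\int_\Omega f(\chi,\E u)\,dx+\int_\Omega f\Big(\widetilde\chi,\frac{dE^cu}{d|E^cu|}\Big)\,d|E^cu|\nonumber\\
&+\cH(J_\chi\setminus J_u)+\int_{J_u}K(\chi^+,\chi^-,[u],\nu_u)\,d\cH .
\end{align}

\begin{theorem}\label{relax}
Assume \eqref{H} and
\begin{equation}\label{D}
\lim_{z\to0}\ \sup_{\nu\in S^{N-1}} K_0(z,\nu)=0,
\end{equation}
which holds whenever phase $0$ is of Mohr type. Then $K$ is lower semicontinuous and
\[
\F(\chi,u;\Omega)\ge\G(\chi,u;\Omega)\quad\text{for all }\chi\in BV(\Omega;\{0,1\}),\ u\in BD(\Omega),
\]
with equality if $u\in SBD(\Omega)$. Both sides may be infinite.
\end{theorem}

We do not know whether equality always holds when $E^cu\ne0$.

The closest earlier result known to us is due to Fokoua, Conti \& Ortiz \cite{FCO}. They proved optimal scaling laws for ductile fracture by void sheets, for the opening of a slab with sublinear energy and a strain gradient regularisation. Surface densities with power or logarithmic growth at the origin have also been obtained from suitably designed phase field models \cite{CFI,CCGM}. Here the bulk energy is convex and one-homogeneous, and the law is selected by the yield criterion.

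Our upper bound uses a staircase-shaped slip surface, one family of whose facets carries a sheet of small inclusions of phase $1$. The field around each inclusion is the classical solution for a plastic hollow sphere \cite{Gu,Yu}, and the sheet is in the spirit of \cite{FCO}. Our lower bounds use the null Lagrangians $\dv V(u)$ with $V$ conservative. They underlie the symmetric joint convexity of Friedrich, Perugini \& Solombrino \cite{FPS}, which builds on \cite{AB}. The point is that \eqref{ode} produces a field $V$ that matches the hollow sphere exactly (Remark~\ref{exact}). We adapt it to an arbitrary jump with the convex envelope construction of Azagra, Le Gruyer \& Mudarra \cite{ALM}.

Section~\ref{prelim} collects notation, standard facts and the properties of $h$. Section~\ref{aux} contains the auxiliary results. Theorems~\ref{main} and \ref{relax} are proved in Sections~\ref{pmain} and \ref{prelax}, respectively.

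\section{Preliminaries}\label{prelim}

We use the following notation.
\begin{itemize}
\item $\Ms$ carries the scalar product $\sigma:\xi=\tr(\sigma\xi)$ and the order of quadratic forms, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. Thus $|a||b|/\sqrt2\le|a\odot b|\le|a||b|$.
\item $B$ is the open unit ball, $Q_\nu(x,r)=x+rQ_\nu$, and $\rho_\e$ is a standard radial mollifier supported in $\e B$.
\item The \emph{pure jump} with data $(a,b,z,\nu)$ is the pair equal to $(a,z)$ on $\{y\cdot\nu>0\}$ and to $(b,0)$ on $\{y\cdot\nu<0\}$.
\item Except in Subsection~\ref{examples}, constants $C$ depend only on $N$, $\alpha$ and $\beta$.
\end{itemize}

\subsection{BV and BD Functions}

We refer to \cite{AFP,ACDM,T} for the following facts. For $u\in BD(\Omega)$,
\[
Eu=\E u\,dx+E^cu+[u]\odot\nu_u\,\cH\lfloor J_u,\qquad [u]=u^+-u^-,
\]
where $J_u$ is countably rectifiable and $E^cu$ vanishes on sets of finite $\cH$ measure. We write $u\in SBD$ if $E^cu=0$, and $u\in LD$ if $Eu=\E u\,dx$. The approximate limit $\widetilde u$ exists outside the set $S_u$, and $|Eu|(S_u\setminus J_u)=0$ by \cite[Theorem 6.1]{ACDM}. Functions in $BD$ have $L^1$ traces on Lipschitz boundaries. Gluing two of them along such a boundary adds a jump equal to the difference of the traces.

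If $\chi\in BV(\Omega;\{0,1\})$, then $|D\chi|=\cH\lfloor J_\chi$ and $\cH(S_\chi\setminus J_\chi)=0$. The functions $\rho_\e*\chi$ converge $\cH$-a.e.\ to a function $\chi^*$, which equals $\widetilde\chi$ outside $S_\chi$. At $\cH$-a.e.\ $x\in J_u$ the function $\chi$ has traces $\chi^\pm(x)$, and
\begin{equation}\label{blow}
(\chi,u-u^-(x))(x+r\,\cdot)\ \text{ converges in $L^1_{\rm loc}$, as $r\to0$, to the pure jump with data }(\chi^+,\chi^-,[u],\nu_u)(x).
\end{equation}
Let $\mu\ge0$ be a finite measure, and let $\theta$ be the density of its absolutely continuous part with respect to $\cH\lfloor J_u$. For $\cH$-a.e.\ $x\in J_u$ and every cube $Q_\nu$ with $\nu=\nu_u(x)$,
\begin{equation}\label{dens}
\lim_{r\to0}r^{1-N}\mu(Q_\nu(x,r))=\lim_{r\to0}r^{1-N}\mu\big(\overline{Q_\nu(x,r)}\big)=\theta(x).
\end{equation}
We also use Morse's covering theorem \cite{FL}: if a family of closed cubes contains arbitrarily small cubes centred at $\mu$-a.e.\ point, then a countable disjoint subfamily covers $\mu$-almost every point.

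\subsection{Yield Sets of Mohr Type}

Assume \eqref{Mohr}. Since $\Phi$ is non-decreasing and bounded by $\beta$,
\begin{gather}
\sigma\in\Y_0,\quad\lmin(\sigma)I\le\tau\le\lmax(\sigma)I\quad\Longrightarrow\quad\tau\in\Y_0,\label{interval}\\
W_0(\xi)\le\beta\tr\xi\quad\text{for }\xi\ge0.\label{tension}
\end{gather}
We set
\[
t_c:=\frac1{\sigma_c},\qquad p(t):=\frac{h(t)}t,\qquad k(t):=h(t)-th'(t),\qquad\Delta(q):=q+\Phi(-q).
\]

\begin{lemma}\label{hlem}
Problem \eqref{ode} has a unique solution $h\in C^1(0,+\infty)$, with the following properties.
\begin{itemize}
\item[i)] $h$ is concave and non-decreasing, $\min\{1,\alpha t\}\le h(t)\le1$ and $h(0^+)=0$. The function $p$ is decreasing.
\item[ii)] $k$ is positive and locally Lipschitz, $k(t_c)=1$, and $tk'=\kappa k$ a.e.\ in $(0,t_c)$, where $\kappa(t):=\Phi'(-p(t))$ is bounded below by some $\kappa_0>0$.
\item[iii)] For all $t>0$ and $w\ne0$, the matrices $-p(t)I$ and $\nabla_w\big(-p(|w|)w\big)$ belong to $\Y_0$.
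\end{itemize}
\end{lemma}

\begin{proof}
On $(0,t_c]$ the problem reads
\begin{equation}\label{pode}
tp'=-\Delta(p),\qquad p(t_c)=\sigma_c .
\end{equation}
The function $\Delta$ is locally Lipschitz, $\Delta(\sigma_c)=\sigma_c>0$, and $\Delta(q)\le q$ for $q\ge\sigma_c$. Hence the solution is unique, never reaches a zero of $\Delta$, and exists on all of $(0,t_c]$. It satisfies $p'<0$ and $p\ge\sigma_c>\alpha$. Therefore $h'=-\Phi(-p)$ is non-negative, non-increasing and zero at $t_c$.

On $(0,t_c]$ we have $k=t\Delta(p)>0$, and $k'=\Delta(p)(1-\Delta'(p))=\kappa k/t$ a.e. By concavity, $\kappa\ge\kappa_0:=\alpha/(\sigma_c-\alpha)$. Thus $k(0^+)=0$. Since $0\le th'(t)\le h(t)-h(0^+)$, it follows that $h(0^+)=0$.

Finally, the gradient in iii) is symmetric. With $t=|w|$, its eigenvalues are $-p(t)$ and $-h'(t)>-p(t)$, and $-h'(t)\le\Phi(-p(t))$ for every $t>0$. So it belongs to $\Y_0$, and so does $-p(t)I$ by \eqref{interval}.
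\end{proof}

\section{Auxiliary Results}\label{aux}

In this section \eqref{Mohr} and \eqref{D} are assumed only where stated.

\begin{proposition}\label{elem}
We have $|a-b|+\alpha|z\odot\nu|\le K(a,b,z,\nu)\le2-a-b+\beta|z|$.
\end{proposition}

\begin{proof}
An admissible pair satisfies $D\chi(Q_\nu)=(a-b)\nu$ and $\int_{Q_\nu}\E u\,dy=z\odot\nu$, which gives the first inequality. For the second we use the \emph{layered pair}. It agrees with the pure jump for $|y\cdot\nu|>\frac14$, and is given by $\chi=1$, $u=(2y\cdot\nu+\frac12)z$ elsewhere.
\end{proof}

\begin{definition}
A \emph{calibration for phase $i$} is a Lipschitz map $V:\R^N\to\R^N$ with $|V|\le1$ and $\nabla V\in\Y_i$ a.e. In particular, $\nabla V$ is symmetric.
\end{definition}

Translates and mollifications of calibrations are calibrations.

\begin{lemma}\label{chain}
Let $V$ be a $C^1$ calibration for phase $i$, let $\chi\in BV(\Omega;\{0,1\})$ and $u\in BD(\Omega)$, and set $\eta:=1_{\{\chi=i\}}$. Then $\dv(\eta V(u))$ is a measure, which coincides with $\nabla V(\widetilde u):Eu$ on
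\[
\Omega_i:=\{x\in\Omega\setminus(S_u\cup S_\chi):\ \widetilde\chi(x)=i\}.
\]
If $u\in LD(\Omega)$, then
\begin{equation}\label{cal0}
\big|\dv(\eta V(u))-\eta\nabla V(u):\E u\,dx\big|\le|D\chi|,
\end{equation}
and consequently
\begin{equation}\label{cal}
\dv(\eta V(u))\le f(\chi,\E u)\,dx+|D\chi|.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_\e=\rho_\e*u$ and $\phi\in C_c^\infty(\Omega)$. By the symmetry of $\nabla V$,
\[
\int\phi\,\dv V(u_\e)\,dx=\int\rho_\e*\big(\phi\nabla V(u_\e)\big):dEu=\int\phi\,\big(\rho_\e*\nabla V(u_\e)\big):dEu+o(1).
\]
The fields $\rho_\e*\nabla V(u_\e)$ are uniformly bounded and converge to $\nabla V(\widetilde u)$ outside $S_u$. If $Z$ is a weak$^*$ cluster point in $L^\infty(|Eu|)$, then $\dv V(u)=Z:Eu$, and $Z=\nabla V(\widetilde u)$ outside $S_u$.

With $\eta_\e=\rho_\e*\eta$ we have $\dv(\eta_\e V(u))=\eta_\e Z:Eu+V(u)\cdot\nabla\eta_\e\,dx$. Since $|V|\le1$ and $|Eu|$ vanishes on $\cH$-null sets, letting $\e\to0$ gives
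\[
\big|\dv(\eta V(u))-\eta^*Z:Eu\big|\le|D\chi|.
\]
As $|D\chi|(\Omega_i)=0$, all the assertions follow.
\end{proof}

\begin{proposition}\label{calK}
If $V$ is a calibration for phase $0$, then $K_0(c-d,\nu)\ge(V(c)-V(d))\cdot\nu$ for all $c,d\in\R^N$.
\end{proposition}

\begin{proof}
By mollification we may take $V\in C^1$. For an admissible pair, the field $(1-\chi)V(d+u)$ is periodic, equals $V(c)$ above the cell and equals $V(d)$ below it. By \eqref{cal0} its divergence does not charge $\partial Q_\nu$, so it gives $Q_\nu$ the mass $(V(c)-V(d))\cdot\nu$. Now apply \eqref{cal}.
\end{proof}

\begin{lemma}\label{cut}
For every $\sigma$ in the interior of $\Y_i$ there is a smooth calibration $V$ for phase $i$ such that $V(w)=\sigma w$ near $0$.
\end{lemma}

\begin{proof}
Let $\zeta\in C^\infty(\R;[0,1])$ equal $1$ on $(-\infty,0]$ and $0$ on $[1,+\infty)$. For $L\ge1$ set $\psi(w)=\frac12(\sigma w\cdot w)\,\zeta(L^{-1}\log|w|)$. Then $\nabla^2\psi$ lies within distance $C|\sigma|/L$ of the segment $[0,\sigma]$. By \eqref{H}, this segment is a compact subset of the interior of $\Y_i$, so $\nabla^2\psi\in\Y_i$ for large $L$. Take $V(w)=s\nabla\psi(w/s)$ with $s>0$ so small that $|V|\le1$.
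\end{proof}

\begin{remark}\label{slope}
Proposition~\ref{calK}, Lemma~\ref{cut} and the affine competitor with $\chi=0$ give
\[
\lim_{t\to0^+}\frac{K_0(tz,\nu)}t=W_0(z\odot\nu).
\]
If $K_0\le C'|z|$ for some $C'$, then $W_0(\pm\nu\otimes\nu)\le C'$ for all $\nu$. By subadditivity, $W_0$ then has linear growth.
\end{remark}

The next lemma is the building block of our construction.

\begin{lemma}\label{sphere}
Assume \eqref{Mohr} and let $t>0$. There are a concentric ball $b\subset B$ and a Lipschitz map $v:\overline B\to\R^N$, with $v(y)=-ty$ on $\partial B$, such that
\[
\int_{B\setminus b}W_0(\E v)\,dy+\cH(\partial b)\le\cH(\partial B)\,h(t),\qquad\int_b|\E v|\,dy\le C\big(t+h(t)\big).
\]
\end{lemma}

\begin{proof}
If $t\ge t_c$, take $b=B$ and $v=-ty$. Otherwise define $r_0$ and $s:[r_0,1]\to[t,t_c]$ by
\[
r_0^{N-1}=k(t),\qquad r^{N-1}k(s(r))=k(t).
\]
By Lemma~\ref{hlem} ii), $s$ is decreasing and bi-Lipschitz, $s(r_0)=t_c$, $s(1)=t$, and
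\[
(N-1)\,s/r=-\kappa(s)\,s'\quad\text{a.e.}
\]
Let $b=r_0B$. Set $v(y)=-s(|y|)y/|y|$ outside $b$ and $v(y)=-t_cy/r_0$ in $b$. The second estimate follows from $t_cr_0^{N-1}\le h(t)/\alpha$.

Outside $b$ the strain has the radial eigenvalue $|s'|$, and the eigenvalue $-s/r$ with multiplicity $N-1$. Let $\sigma\in\Y_0$ and $\lambda=\lmin(\sigma)$. Evaluating $p,\kappa,h,k$ at $s$ and using the concavity of $\Phi$, we obtain
\[
\sigma:\E v\le|s'|\big(\Phi(\lambda)-\kappa\lambda\big)\le|s'|\big(\Phi(-p)+\kappa p\big)=|s'|\Big(-h'+\frac{hk'}k\Big)=-|s'|\,k\Big(\frac hk\Big)'.
\]
Therefore
\[
\int_{r_0}^1W_0(\E v)\,r^{N-1}dr\le-k(t)\int_t^{t_c}\Big(\frac hk\Big)'ds=h(t)-k(t).
\]
Since $\cH(\partial b)=\cH(\partial B)k(t)$, the first estimate follows.
\end{proof}

\begin{remark}\label{exact}
The first estimate is optimal among all designs. Let $A\subset B$ have finite perimeter $P(A)$ in $\R^N$, and let $u\in LD_{\rm loc}(\R^N)$ equal $-ty$ outside $B$. By Lemma~\ref{hlem}, $V(w)=-\min\{p(t),p(|w|)\}w$ is a calibration for phase $0$. Evaluating \eqref{cal0} on $\overline B$ for its mollifications and passing to the limit, we find
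\[
\int_{B\setminus A}W_0(\E u)\,dy+P(A)\ge\int_{\partial B}V(-ty)\cdot y\,d\cH=\cH(\partial B)\,h(t).
\]
\end{remark}

The last two results of this section are needed only for Theorem~\ref{relax}. Since $W_0$ may be infinite, displacements cannot be joined with cut-off functions. Instead we glue them along the boundaries of cubes, as in the global method for relaxation \cite{BFM}, and then remove the resulting jumps by iteration.

Assume \eqref{D}. By Proposition~\ref{elem} there is a concave non-decreasing function $\omega$, with $\omega(0)=\omega(0^+)=0$ and $\omega(t)\ge\beta t$, such that
\[
K(a,b,z,\nu)\le K_\omega(a,b,z,\nu):=|a-b|+\omega(|z|).
\]

\begin{proposition}\label{remove}
Assume \eqref{D}. Let $\overline K$ be either $K_\omega$ or, provided it is a Borel function, $K$. Let $\overline\G$ be given by \eqref{G} with $\overline K$ in place of $K$. Let $U\subset\Omega$ be open, and let $\chi\in BV(\Omega;\{0,1\})$ and $u\in SBD(\Omega)$ satisfy $J_u\subset U$ and $\overline\G(\chi,u;\Omega)<+\infty$. Then, for every $\delta>0$, there are $\chi'\in BV(\Omega;\{0,1\})$ and $u'\in LD(\Omega)$, equal to $\chi$ and $u$ outside $U$, such that
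\[
\|\chi'-\chi\|_{L^1}+\|u'-u\|_{L^1}\le\delta,\qquad F(\chi',u';\Omega)\le\overline\G(\chi,u;\Omega)+\delta .
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $m:=\overline K(\chi^+,\chi^-,[u],\nu_u)\,\cH\lfloor J_u$ and fix $\e\in(0,1)$. Consider a point $x\in J_u$ at which \eqref{blow} holds, as well as \eqref{dens} for $m$ and for $|Eu|$. Choose an admissible pair $(\theta,v)$ for the data at $x$ whose energy is less than $1+\e/2$ times the (positive) value of $\overline K$ at $x$. For $j$ odd and $Q=Q_\nu(x,r)$ put
\[
(\chi_Q,u_Q)(y):=\big(\theta,\,u^-(x)+v\big)\big(j(y-x)/r\big).
\]
By homogeneity and periodicity, $F(\chi_Q,u_Q;Q)=r^{N-1}F(\theta,v;Q_\nu)$. As $j\to\infty$, the pair $(\theta,v)(j\,\cdot)$ converges to the pure jump in $L^1(Q_\nu)$ and in $L^1(\partial Q_\nu)$. By Fubini's theorem, the convergence \eqref{blow} also holds in $L^1(\partial Q_\nu)$ along a sequence $r\to0$ for which $(|Eu|+|D\chi|)(\partial Q)=0$.

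We fix $j$ large and apply Jensen's inequality to $\omega$. This gives arbitrarily small cubes $Q\subset\subset U$, centred at $x$, such that
\begin{gather*}
F(\chi_Q,u_Q;Q)\le(1+\e)m(Q),\qquad|Eu|(Q)\le Cm(Q),\qquad m(\partial Q)=0,\\
\int_{\partial Q}\big(|\chi_Q-\chi|+\omega(|u_Q-u|)\big)\,d\cH+\int_Q\big(|\chi_Q-\chi|+|u_Q-u|\big)\,dy\le\e\,m(Q).
\end{gather*}
By Morse's theorem, finitely many such cubes with disjoint closures cover $J_u$ up to a set of $m$-measure at most $\e$. Replace $(\chi,u)$ by $(\chi_Q,u_Q)$ in each of them. The new pair $(\chi_1,u_1)\in BV\times SBD$ has $J_{u_1}\subset U$. If $m_1$ is its jump energy measure, then
\begin{gather*}
\overline\G(\chi_1,u_1;\Omega)\le\overline\G(\chi,u;\Omega)+2\e\,m(\Omega),\qquad m_1(\Omega)\le\e\big(1+m(\Omega)\big),\\
\|\chi_1-\chi\|_{L^1}+\|u_1-u\|_{L^1}\le\e\,m(\Omega),\qquad|E(u_1-u)|(\Omega)\le Cm(\Omega).
\end{gather*}

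\emph{Step 2.} Repeat Step 1, choosing $\e$ at the $n$-th stage so that each of the three terms containing $\e$ is at most $2^{-n}\delta$. Then $\chi_n\to\chi'$ in $L^1$. Since $\sum_nm_n(\Omega)<+\infty$, the sequence $u_n$ converges to some $u'$ in the norm of $BD(\Omega)$. The singular part of $Eu_n$ has mass at most $m_n(\Omega)/\alpha\to0$, so $u'\in LD(\Omega)$ and $\E u_n\to\E u'$ in $L^1$.

The densities $W_i$ are lower semicontinuous and $\overline K\ge|a-b|$. Hence Fatou's lemma and the lower semicontinuity of the perimeter give
\[
F(\chi',u';\Omega)\le\liminf_{n\to\infty}\overline\G(\chi_n,u_n;\Omega)\le\overline\G(\chi,u;\Omega)+\delta.\qedhere
\]
\end{proof}

\begin{proposition}\label{seq}
Assume \eqref{D}. If $(\chi_n,u_n)\in BV(Q_\nu;\{0,1\})\times LD(Q_\nu)$ converges in $L^1$ to the pure jump with data $(a,b,z,\nu)$, then
\[
K(a,b,z,\nu)\le\liminf_{n\to\infty}F(\chi_n,u_n;Q_\nu).
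\]
Moreover, $K$ is lower semicontinuous.
\end{proposition}

\begin{proof}
Pass to a subsequence realising the lower limit. Along a further subsequence, the traces of $(\chi_n,u_n)$ converge in $L^1(\partial(rQ_\nu))$ for a.e.\ $r\in(0,1)$. Fix such an $r$. Outside $rQ_\nu$ replace $(\chi_n,u_n)$ by the layered pair of Proposition~\ref{elem}, evaluated at $ny$. The new displacement jumps only on $\partial(rQ_\nu)$. By Jensen's inequality, the energy $\overline\G$ of the new pair, with $\overline K=K_\omega$, is at most
\[
F(\chi_n,u_n;Q_\nu)+(2+\beta|z|)(1-r^{N-1})+o(1).
\]
Apply Proposition~\ref{remove} in $Q_\nu$, with $U\subset\subset Q_\nu$ and $\delta=1/n$. The resulting pair is still layered near $\partial Q_\nu$, so it extends to an admissible pair. Letting $n\to\infty$ and $r\to1$ proves the inequality.

Now let $(z_n,\nu_n)\to(z,\nu)$, and choose admissible pairs $(\theta_n,v_n)$ with energies $F_n\le K(a,b,z_n,\nu_n)+1/n$. As $j\to\infty$, the pair $(\theta_n,v_n)(j\,\cdot)$ converges to the pure jump with data $(a,b,z_n,\nu_n)$, and its energy measure converges weakly$^*$ to $F_n\cH\lfloor\nu_n^\perp$. Since $\cH(\overline{Q_\nu}\cap\nu_n^\perp)\to1$, the first part applied to a diagonal sequence gives $K(a,b,z,\nu)\le\liminf_nF_n$.
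\end{proof}

\section{Proof of the Main Theorem}\label{pmain}

We assume \eqref{H} and \eqref{Mohr}, and fix $z\neq0$ and $\nu\in S^{N-1}$.

\subsection{The Lower Bound}

\begin{proposition}\label{lower}
Let $\sigma\in\Y_0$ satisfy $3\beta|z|<|\sigma z|\le h(|z|)/10$. Then there is a calibration $V$ for phase $0$ with $V(\pm z/2)=\pm\sigma z/2$.
\end{proposition}

\begin{proof}
Set
\[
x=\frac z2,\quad s=|x|,\quad\Lambda=\lmax(\sigma),\quad L=\Lambda-\lmin(\sigma),\quad T=\Lambda I-\sigma,\quad\ell=\frac{|Tx|}s.
\]
Then $0\le T\le LI$ and $\ell\le L$.

\emph{Step 1.} Let $\psi$ be the convex envelope of $\min\{\psi_+,\psi_-,\psi_0\}$, where
\[
\psi_\pm(w)=\pm Tx\cdot(w\mp x)+\frac L2|w\mp x|^2,\qquad\psi_0(w)=\frac\ell4|w|^2+\ell s^2 .
\]
The affine function $l(w)=Tx\cdot(w-x)$ lies below all three functions, because
\[
l(w)\le\tfrac12Tw\cdot w-\tfrac12Tx\cdot x\le\psi_\pm(w),\qquad l(w)\le\ell s|w|\le\psi_0(w).
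\]
In particular $\psi$ is finite. Each of the three functions satisfies $\phi(w+v)+\phi(w-v)-2\phi(w)\le L|v|^2$. This inequality passes to their minimum. It then passes to the convex envelope, as one sees by translating all the points of a convex combination by $\pm v$. Hence $\psi\in C^{1,1}$ and $0\le\nabla^2\psi\le LI$. Since $l(x)=\psi_+(x)$ and $\psi$ is even,
\begin{equation}\label{inner}
\nabla\psi(\pm x)=\pm Tx .
\end{equation}

Let $|y|\ge10s$, and let $l_y(w)=\frac\ell2y\cdot w-\frac\ell4|y|^2+\ell s^2$ be the tangent plane to $\psi_0$ at $y$. With $d=|w\mp x|$ we have
\[
\psi_\pm(w)-l_y(w)\ge\ell\Big(\frac{d^2}2-sd-\frac{|y|}2(d+s)+\frac{|y|^2}4-s^2\Big)\ge\ell\Big(\frac{|y|^2}8-|y|s-\frac32s^2\Big)\ge0 .
\]
Thus $\psi=\psi_0$ on $\{|w|\ge5|z|\}$. By convexity, $|\nabla\psi|\le5|z|\ell/2$ on $\{|w|\le5|z|\}$.

\emph{Step 2.} Let $\bar p=\ell/2-\Lambda$ and $q=|\sigma z|/|z|>3\beta$. If $\Lambda<0$, then $\bar p>0$ and $|\Lambda|\le q$. If $\Lambda\ge0$, then $\Lambda\le\beta$ and $\ell\ge q-\Lambda>2\Lambda$, so again $\bar p>0$ and $|\Lambda|\le q$. As $\ell\le|\Lambda|+q$ and $h$ is non-decreasing,
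\begin{equation}\label{pbar}
0<\bar p\le|\Lambda|+\frac\ell2\le2q\le\frac{h(|z|)}{5|z|}\le p(5|z|).
\end{equation}
Define
\[
V(w):=\begin{cases}\Lambda w-\nabla\psi(w),&|w|\le5|z|,\\ -\min\{\bar p,p(|w|)\}\,w,&|w|>5|z|.\end{cases}
\]
By Step 1 and \eqref{pbar}, both expressions equal $-\bar pw$ for $|w|=5|z|$, so $V$ is Lipschitz. In the inner region $|V|\le h(|z|)\le1$ by \eqref{pbar}, and in the outer region $|V(w)|\le h(|w|)\le1$.

The matrices $\Lambda I-\nabla^2\psi$ and $-\bar pI$ lie between $\lmin(\sigma)I$ and $\lmax(\sigma)I$, so they belong to $\Y_0$ by \eqref{interval}. Where $V=-p(|w|)w$ we use Lemma~\ref{hlem} iii). Thus $V$ is a calibration, and \eqref{inner} gives $V(\pm x)=\pm\sigma x$.
\end{proof}

Let $\sigma$ be admissible in the definition of $S(z,\nu)$. Then $\sigma/10\in\Y_0$. Either $|\sigma z|/10\le3\beta|z|$, or Propositions~\ref{lower} and \ref{calK} give $K_0(z,\nu)\ge\sigma z\cdot\nu/10$. Hence
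\[
S(z,\nu)\le10\max\{K_0(z,\nu),3\beta|z|\}.
\]
Since $K_0(z,\nu)\ge\alpha|z|/\sqrt2$, the lower bound of Theorem~\ref{main} follows.

\subsection{The Upper Bound}

\begin{proposition}\label{upper}
Let $n\in\R^N$ be equal to $0$, equal to $\nu$, or not parallel to $\nu$. Then
\[
K_0(z,\nu)\le C\Big(W_0\big(z\odot(\nu-n)\big)+|n|\big(|z|+h(|z|)\big)\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the staircase.} Put $n_1=\nu-n$ and $n_2=n$. Suppose first that $n$ is not parallel to $\nu$. Let $R$ be a rotation by $\pi/2$ in the plane spanned by $\nu$ and $n$, and choose $Q_\nu$ with an edge along $R\nu$. In this plane consider the staircase through $0$ whose edges are alternately $Rn_1/m$ and $Rn_2/m$, with $m\in\mathbb N$. Take its product with the orthogonal complement of the plane.

For large $m$ this is a periodic hypersurface contained in $\{|y\cdot\nu|<\frac14\}$. It consists of two families $\Sigma_1,\Sigma_2$ of parallel facets, where $\Sigma_i$ has area $|n_i|$ per period. If $A$ is the side that contains $\{y\cdot\nu>\frac14\}$, then
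\[
D1_A=\frac{n_1}{|n_1|}\,\cH\lfloor\Sigma_1+\frac{n_2}{|n_2|}\,\cH\lfloor\Sigma_2 .
\]
If $n\in\{0,\nu\}$, we take $A=\{y\cdot\nu>0\}$ and omit the terms with $n_i=0$.

Let $u_0=z\,\rho_\e*1_A$ and $\theta_i=\rho_\e*(\cH\lfloor\Sigma_i)$. Then $\E u_0=\xi_1+\xi_2$, where $\xi_i=\theta_i\,z\odot n_i/|n_i|$, and
\begin{equation}\label{xi1}
\int_{Q_\nu}W_0(\xi_1)\,dy=W_0(z\odot n_1).
\end{equation}

\emph{Step 2: the inclusions.} For small $\e$ we have $\theta_2\le C_0/\e$, with $C_0=C_0(N)$. Moreover, $\{\theta_2>0\}$ is covered by a periodic family of balls $B_j=y_j+2\e B$, centred on $\Sigma_2$, with at most $C|n|\e^{1-N}$ balls per period. Take $b$ and $v$ from Lemma~\ref{sphere} with $t=2C_0|z|$. Set $b_j=y_j+2\e b$ and $v_j(y)=v((y-y_j)/(2\e))$, and define
\[
\chi=1_{\bigcup_jb_j},\qquad u(y)=u_0(y)+\sum_j\Big(v_j(y)+t\,\frac{y-y_j}{2\e}\Big)1_{B_j}(y).
\]
Each summand vanishes on $\partial B_j$. Hence $u$ is Lipschitz and, for small $\e$, the pair $(\chi,u)$ is admissible. Its strain is
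\[
\E u=\xi_1+P+\sum_j1_{B_j}\E v_j,\qquad P:=\xi_2+\frac{C_0|z|}\e\sum_j1_{B_j}I .
\]
By the choice of $C_0$ we have $P\ge0$, so \eqref{tension} gives
\begin{equation}\label{P}
\int_{Q_\nu}W_0(P)\,dy\le\beta\int_{Q_\nu}\tr P\,dy\le C|n||z|.
\end{equation}
The densities are subadditive and $W_1\le\beta|\cdot|\le\frac\beta\alpha W_0$. Therefore, regardless of how the balls overlap,
\[
f(\chi,\E u)\le\frac\beta\alpha\Big(W_0(\xi_1)+W_0(P)+\sum_j1_{B_j\setminus b_j}W_0(\E v_j)\Big)+\beta\sum_j1_{b_j}|\E v_j| .
\]
By Lemma~\ref{sphere} and scaling, the terms with index $j$, together with $\cH(\partial b_j)$, contribute at most $C\e^{N-1}(t+h(t))$. The concavity of $h$ gives $h(t)\le Ch(|z|)$. Summing over one period and using \eqref{xi1} and \eqref{P}, we obtain the claim.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
For $|z|\ge1$ the upper bound follows from Proposition~\ref{elem}. Let $|z|<1$, so that $|z|\le Ch(|z|)$ by Lemma~\ref{hlem}.

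The function $S(z,\cdot)$ is the support function of the intersection of the convex set $\{\sigma z:\sigma\in\Y_0\}$ with the ball of radius $h(|z|)$. Both sets contain $0$ in their interior. Hence $S(z,\cdot)$ is the infimal convolution of their support functions \cite[Corollary 16.4.1]{R}, that is,
\[
S(z,\nu)=\inf_{n\in\R^N}\big\{W_0\big(z\odot(\nu-n)\big)+|n|\,h(|z|)\big\}.
\]
By homogeneity, the minimum of this expression on the line $\R\nu$ is attained at $n=0$ or at $n=\nu$. Proposition~\ref{upper} therefore gives $K_0\le CS$. Finally, $S(-t\nu,\nu)=h(t)$ because $-p(t)I\in\Y_0$.
\end{proof}

\subsection{Examples}\label{examples}

Here constants may also depend on the material parameters, except for the cap $M$.

\smallskip
i) The Mohr--Coulomb criterion is $\lmax\le\gamma(\lmin+\sigma_c)$, with $\gamma$ as in \eqref{MC}. It has the form \eqref{Mohr}, for suitable $\alpha$ and $\beta$, with $\Phi(\lambda)=\min\{\sigma_t,\gamma(\lambda+\sigma_c)\}$ and $\sigma_t=\gamma\sigma_c/(1-\gamma)$. Solving \eqref{ode} gives
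\[
h(t)=\frac{(\sigma_ct)^\gamma-\gamma\sigma_ct}{1-\gamma}\quad\text{for }t\le t_c .
\]
The cone $\mathcal C=\{\lmax\le\gamma\lmin\}$ satisfies $\mathcal C\subset\Y_0=\sigma_tI+\mathcal C$. The matrix $z\odot n$ has the eigenvalues $\frac12(z\cdot n\pm|z||n|)$, the others being zero. Hence the polar of the cone $\{\sigma z:\sigma\in\mathcal C\}$ is
\[
\mathcal D_z=\{n:\ z\cdot n\ge|z||n|\sin\varphi\}.
\]
It follows that $0\le S(z,\nu)-h(|z|)\operatorname{dist}(\nu,\mathcal D_z)\le2\sigma_t|z|$. The distance is comparable to $(\sin\varphi-z\cdot\nu/|z|)^+$, which proves \eqref{MC}.

\smallskip
ii) Suppose that $\Delta(q)\asymp q^a$ as $q\to+\infty$, with $0<a<1$. By \eqref{pode}, $p=p(t)\asymp|\log t|^{1/(1-a)}$ as $t\to0$. This gives the law for the closure $z=-t\nu$.

For the slip $z=t\tau$, with $\tau$ a unit vector orthogonal to $\nu$, let $\sigma$ be admissible for $S$ and let $q=-\lmin(\sigma)$. Then $\sigma\tau\cdot\nu\le\Delta(q)/2$ and $q-\Delta(q)\le|\sigma\tau|\le p$. Thus $q\le Cp$ and $S\le Ctp^a$ for small $t$. Conversely, the choice $\sigma=-pI+\frac12\Delta(p)(\tau+\nu)\otimes(\tau+\nu)$ gives $S\ge t\Delta(p)/2$.

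\smallskip
iii) Take $\Phi$ from i), let $M\ge3\sigma_c$ and set $\Phi_M(\lambda)=\min\{\Phi(\lambda),2\lambda+M\}$. The yield set is now bounded. So $W_0$ is convex, one-homogeneous and of linear growth, and \cite{BMZ} applies. The function $\Delta$ is replaced by $\min\{\Delta(q),M-q\}$, which equals $\Delta$ on $[\sigma_c,M/2]$. Hence the corresponding function $p_M$ satisfies
\[
\min\{p,M/2\}\le p_M\le\min\{p,M\}.
\]
Theorem~\ref{main} gives $K_0(-t\nu,\nu)\asymp\min\{Mt,t^\gamma\}$ for $t\le1$, uniformly in $M$.

A profile depending only on $y\cdot\nu$ either has at least two interfaces or has $\chi=0$. In the second case it costs at least $Mt$, because $-MI$ lies in the yield set. At $t=1/M$ every such profile therefore costs at least $1$, whereas $K_0\le CM^{-\gamma}$.

\section{Proof of the Relaxation Theorem}\label{prelax}

If phase $0$ is of Mohr type, \eqref{D} follows from Theorem~\ref{main} and $h(0^+)=0$. From now on we assume only \eqref{H} and \eqref{D}. By Proposition~\ref{seq}, $K$ is lower semicontinuous, hence Borel.

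Let $(\chi_n,u_n)\to(\chi,u)$ be a sequence as in the definition of $\F$, with a finite limit of the energies. Up to a subsequence, the measures $\mu_n=f(\chi_n,\E u_n)\,dx+|D\chi_n|$ converge weakly$^*$ in $\Omega$ to a measure $\mu$, and $\mu(\Omega)\le\lim_nF(\chi_n,u_n;\Omega)$. We estimate $\mu$ on the four disjoint sets $\Omega_0$, $\Omega_1$, $J_\chi\setminus J_u$ and $J_u$, with $\Omega_i$ as in Lemma~\ref{chain}.

\subsection{The Bulk and Cantor Terms}

Let $V$ be a smooth calibration for phase $i$. Inequality \eqref{cal} for $(\chi_n,u_n)$ passes to the limit in the sense of distributions, and gives $\dv(1_{\{\chi=i\}}V(u))\le\mu$. By Lemma~\ref{chain},
\[
\nabla V(\widetilde u):Eu\le\mu\quad\text{on }\Omega_i .
\]
Fix $\sigma$ in the interior of $\Y_i$. We apply this inequality to countably many translates of the calibration of Lemma~\ref{cut}, chosen so that the open sets where their gradient equals $\sigma$ cover $\R^N$. It follows that $\sigma:Eu\le\mu$ on $\Omega_i$. Taking the supremum of the densities over a countable dense set of such $\sigma$, we obtain
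\[
\mu(\Omega_i)\ge\int_{\Omega_i}W_i\Big(\frac{dEu}{d|Eu|}\Big)\,d|Eu|,\qquad i=0,1 .
\]
The absolutely continuous and Cantor parts of $Eu$ are concentrated on $\Omega_0\cup\Omega_1$. The sum of these two inequalities therefore accounts for the first two terms of \eqref{G}.

\subsection{The Surface Term}

By lower semicontinuity $\mu\ge|D\chi|$, which accounts for the third term. On $J_u$ we use the blow-up method \cite{FM}. Let $x\in J_u$ satisfy \eqref{blow} and \eqref{dens}, put $\nu=\nu_u(x)$, and let $r_j\to0$. By homogeneity,
\[
\limsup_{n\to\infty}F\big(\chi_n(x+r_j\,\cdot),\,u_n(x+r_j\,\cdot)-u^-(x);Q_\nu\big)\le r_j^{1-N}\mu\big(\overline{Q_\nu(x,r_j)}\big).
\]
A diagonal sequence converges to the pure jump with the data at $x$, and the upper limit of its energies is at most the density $\theta(x)$ of $\mu$. Proposition~\ref{seq} gives $\theta(x)\ge K(\chi^+,\chi^-,[u],\nu_u)(x)$. Integrating over $J_u$ and adding the four estimates, we conclude that $\F\ge\G$.

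Finally, let $u\in SBD(\Omega)$ and $\G(\chi,u;\Omega)<+\infty$. Proposition~\ref{remove}, with $\overline K=K$, $U=\Omega$ and $\delta=1/n$, provides a recovery sequence. Hence $\F\le\G$, and Theorem~\ref{relax} is proved. \qed

\end{document}
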